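# The Welfare a Principal Can Extract in Bayesian Multi-Agent Contract Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hidden-action principal-agent problems with $n\ge 2$ privately informed agents, in the model of Cacciamani, Bernasconi, Castiglioni and Gatti (2024). Types may be correlated, and contracts must be dominant-strategy incentive compatible and individually rational at every type profile. Without limited liability, those authors extract a $1-n/\alpha$ fraction of the virtual social welfare, in which costs are multiplied by $\alpha>n$. For single-dimensional types with a non-increasing density on $[0,d]^n$, they extract an $(n+1)^{-(n+1)}$ fraction of the true social welfare. We determine how far these guarantees can be improved.

For the virtual social welfare, we find the exact worst-case fraction for every $n\ge2$ and every $\alpha>1$. It is always positive, and it is at least $1/2$ at $\alpha=n$. Our main result is that, for non-increasing densities as above and without limited liability, the worst-case fraction of the true social welfare is $(1+O(1/n))\,n/4^n$. In both cases a deterministic affine contract attains the guarantee, and the matching impossibility holds for all randomized contracts. The hard instance for the main result has a Cobb–Douglas technology and a correlated prior that depends only on the product of the types. Finally, under limited liability, randomized contracts guarantee no positive fraction of either benchmark, even with binary actions and a non-increasing density.

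## 1 Introduction

Contract design asks how a principal should pay agents whose actions she cannot see. When she hires a team, she usually does not know the members' costs either. She must then pay each member both for effort and for information, and these payments can absorb almost all the value that the team creates. A basic question is what share of that value she can always keep.

Cacciamani et al. [2024] study this question for teams with arbitrary finite action sets and arbitrary outcome distributions. Their benchmark is the *virtual social welfare* $\mathsf V^\alpha$, the first-best welfare after all costs are multiplied by $\alpha$. They show that deterministic contracts with limited liability guarantee no fraction of it. Once limited liability is dropped, an affine contract earns $(1-n/\alpha)\mathsf V^\alpha$ for $\alpha>n$, while no deterministic contract earns a constant fraction for $\alpha=n^{1-\Omega(1)}$.

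They also derive a guarantee against the true social welfare $\mathsf{Sw}$, for single-dimensional types with a non-increasing density on $[0,d]^n$. With the best choice of their parameter, it equals $(n+1)^{-(n+1)}\mathsf{Sw}$. They give no matching example. Their impossibility results also leave out randomized contracts, which the same paper shows can be arbitrarily better than deterministic ones. This leaves three questions:

1. *What is the exact trade-off between the cost inflation $\alpha$ and the principal's share of $\mathsf V^\alpha$?*
2. *Is a loss of $n^{\Theta(n)}$ necessary for non-increasing densities? If not, what is the right rate?*
3. *Can randomized contracts give such guarantees under limited liability?*

### 1.1 Our Contributions

We answer these questions in the model of Cacciamani et al. In particular, types may be correlated, and the incentive and participation constraints hold at every type profile. We make no claim about Bayesian incentive compatibility.

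First, we show that without limited liability the worst-case fraction of $\mathsf V^\alpha$ is exactly
$$
\rho_n(\alpha):=\frac{n-1}{\alpha\left[\left(\frac{\alpha}{\alpha-1}\right)^{n-1}-1\right]}\qquad\text{for all } n\ge2,\ \alpha>1
$$
(Theorems 3.1 and 3.2). The guarantee holds for general types. It uses the affine contracts of Cacciamani et al., but with slopes that may add up to more than one.

Next, we prove our main result. For single-dimensional types with a non-increasing density on $[0,d]^n$, and without limited liability, the worst-case fraction of $\mathsf{Sw}$ lies between $(n-1)\gamma_n$ and $(n+1)\gamma_n$, where
$$
\gamma_n:=\frac{(n+1)^{n+1}(n-1)^{n-1}}{(2n)^{2n}}=\frac{1+O(1/n)}{4^n}
$$
(Theorems 4.1 and 4.2). For ten agents, the earlier guarantee is about $3.5\cdot10^{-12}$, and the truth is between $9.4\cdot10^{-6}$ and $1.2\cdot10^{-5}$.

The uniform prior is not the worst case for large $n$, since its worst-case fraction is exactly $2^{-n}$ (Proposition 4.1). To reach $4^{-n}$, we build instances in which the information rents inflate all agents' costs by the same factor. This reduces the analysis of all randomized contracts to a problem in one variable. The construction also gives the sharp asymptotic rate for densities that may grow polynomially (Theorem 4.3).

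Finally, we show that randomization does not rescue limited liability. For every $n\ge2$ and $\alpha\ge 1$, randomized limited-liability contracts guarantee no positive fraction of $\mathsf V^\alpha$. This holds already for binary actions and a correlated prior with a non-increasing density (Theorem 5.1).

### 1.2 Related Works

**Works on Single-Agent Contract Design.** Dütting et al. [2019] compare linear contracts with optimal ones. Alon et al. [2023] show that a linear contract extracts a quarter of the welfare when the agent's cost has a non-increasing density on $[0,\infty)$. Linear contracts satisfy limited liability, so Theorem 5.1 separates one agent from two.

**Works on Multi-Agent Contract Design.** The closest work is Cacciamani et al. [2024, Section 7], whose bounds are, to our knowledge, the best known for this model. Their contract is a scaled Groves [1973] mechanism. The idea of combining strong incentives for every team member with fees or penalties goes back to Holmström [1982] and, with private types, to McAfee and McMillan [1991]. Aharoni et al. [2025] study welfare in teams with known costs and binary actions. Castiglioni et al. [2023] and Bollini et al. [2026] consider private types in different models, with individual outcomes and with task assignment, respectively.

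**Works on Robust Design.** Section 3 adapts two ideas from this literature. The first is to draw a contract's slope from a density that turns the principal's utility into a derivative. Peng and Tang [2024] do this for linear contracts without private types, including for teams. Kambhampati, Toikka and Vohra [2024] independently do it for one agent.

The second is a correlated prior whose virtual surplus vanishes on its support except at the best type profile. Zhang [2022] uses such priors, with matching randomized mechanisms, for the sale of a public good. The instance in Theorem 3.2 is a discrete procurement version of that construction. What Section 3 adds is that no hidden-action technology is worse than this one. The product construction of Section 4 is, to our knowledge, new.

## 2 Preliminaries

There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ and a type set $\Lambda_i$. We write $\mathcal A=\prod_iA_i$ and $\Lambda=\prod_i\Lambda_i$. The type profile $\lambda$ is drawn from a known prior $G$.

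Action $a_i$ costs $c_i^{\lambda_i}(a_i)\ge0$, and every type has an action of cost zero. A profile $a$ induces a distribution $F_a^\lambda$ over a finite outcome set $\Omega$, and outcome $\omega$ gives the principal a reward $r_\omega\ge0$. We let
$$
R^\lambda(a):=\sum_\omega F^\lambda_a(\omega)r_\omega,\qquad c^\lambda(a):=\sum_ic_i^{\lambda_i}(a_i).
$$
All functions of the types are measurable, and costs and rewards are bounded. Scaling costs, rewards and payments by a common factor changes no ratio below, so all our instances can be normalized to have costs and rewards in $[0,1]$.

### 2.1 Contract Design

A *randomized contract* maps the reports $\lambda$ to a distribution $\mu^\lambda$ over $\mathcal A$ and to payments $\pi_a^{\lambda,i}(\omega)$. The principal draws $a\sim\mu^\lambda$ and privately recommends $a_i$ to agent $i$. The contract is *deterministic* if each $\mu^\lambda$ is a point mass.

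When all agents are truthful and obedient, let $T_i(\lambda)$ be the expected payment to agent $i$, and let $U_i(\lambda)$ be this payment minus his expected cost. The principal's utility is
$$
P(\lambda)=\sum_a\mu^\lambda(a)\big(R^\lambda(a)-c^\lambda(a)\big)-\sum_iU_i(\lambda).\tag{1}
$$

Following Cacciamani et al., we call a contract *dominant-strategy incentive compatible* (DSIC) if, for all $i$, $\lambda$, $\lambda'=(\lambda_i',\lambda_{-i})$ and $\xi:A_i\to A_i$,
$$
U_i(\lambda)\ \ge\ \sum_a\mu^{\lambda'}(a)\Big(\sum_\omega F^\lambda_{(\xi(a_i),a_{-i})}(\omega)\,\pi_a^{\lambda',i}(\omega)-c_i^{\lambda_i}(\xi(a_i))\Big).\tag{2}
$$
It is *individually rational* (IR) if $U_i(\lambda)\ge0$ for all $i$ and $\lambda$. It satisfies *limited liability* (LL) if all payments are non-negative.

We write $\mathrm{Opt}_R$ and $\mathrm{Opt}_D$ for the supremum of $\mathbb E[P(\lambda)]$ over randomized and deterministic DSIC and IR contracts, *without* LL. We write $\mathrm{Opt}^{LL}_R$ when LL is also imposed on randomized contracts.

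### 2.2 (Virtual) Social Welfare

For $\alpha\ge1$, let
$$
\mathsf V^\alpha(\lambda):=\max_a\{R^\lambda(a)-\alpha c^\lambda(a)\}\ge0,\qquad \mathsf V^\alpha:=\mathbb E[\mathsf V^\alpha(\lambda)].
$$
The social welfare is $\mathsf{Sw}(\lambda):=\mathsf V^1(\lambda)$, with expectation $\mathsf{Sw}$.

### 2.3 Single-dimensional Types

Types are *single-dimensional* if $\Lambda_i\subseteq[0,\infty)$, $c_i^{\lambda_i}(a_i)=\lambda_ic_i(a_i)$, and $F_a$ does not depend on $\lambda$. A density $g$ is *non-increasing* if $g(\lambda)\ge g(\lambda')$ whenever $\lambda\le\lambda'$ coordinatewise in $\Lambda$.

Given a contract, let $x_i(\lambda):=\sum_a\mu^\lambda(a)c_i(a_i)$ be agent $i$'s expected effort, and let $y(\lambda)$ be the expected reward. Taking $\xi$ to be the identity in (2) gives
$$
U_i(s,\lambda_{-i})\ge U_i(t,\lambda_{-i})+(t-s)\,x_i(t,\lambda_{-i})\qquad\forall s,t\in\Lambda_i.\tag{3}
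$$
This yields the following standard bound, in the style of Myerson [1981].

**Lemma 2.1.** *Let types be single-dimensional with density $g$ on $[0,d]^n$. Every DSIC and IR randomized contract satisfies*
$$
\mathbb E[P(\lambda)]\le\int_{[0,d]^n}\Big[y(\lambda)g(\lambda)-\sum_ix_i(\lambda)\Big(\lambda_ig(\lambda)+\int_0^{\lambda_i}g(t,\lambda_{-i})\,dt\Big)\Big]d\lambda .
$$
*Equality holds if $U_i(d,\lambda_{-i})=0$ for all $i$ and $\lambda_{-i}$.*

*Proof.* By (3), the bounded quantity $-x_i(t,\lambda_{-i})$ is a subgradient of $U_i(\cdot,\lambda_{-i})$ at every $t$. So this function is convex and Lipschitz, and
$$
U_i(\lambda)=U_i(d,\lambda_{-i})+\int_{\lambda_i}^dx_i(t,\lambda_{-i})\,dt.
$$
Substitute this in (1), use $U_i(d,\lambda_{-i})\ge0$, and exchange the order of integration. ∎

We use one simple technology twice. In the *unanimous technology*, agent $i$ either works, at cost $\lambda_i$, or shirks, at cost $0$. The reward is $1$ if everybody works and $0$ otherwise.

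## 3 The Power of Affine Contracts

In this section, we show that affine contracts are worst-case optimal against the virtual social welfare.

### 3.1 Affine Contracts with Large Slopes

For $\beta\in[0,1]$, let
$$
W_\lambda(\beta):=\max_a\{\beta R^\lambda(a)-c^\lambda(a)\}.
$$
The deterministic contract $\mathrm{Affine}(\beta)$ recommends a maximizer $a^\lambda$. It breaks ties toward larger expected reward, and then by a fixed order. It pays agent $i$
$$
\beta r_\omega-\sum_{j\ne i}c_j^{\lambda_j}(a_j^\lambda).
$$
Cacciamani et al. use this contract with $\beta<1/n$, so that the principal keeps part of the reward, and their analysis discards the fees that she collects. Counting the fees makes larger slopes useful.

**Lemma 3.1.** *For every $\beta\in[0,1]$, $\mathrm{Affine}(\beta)$ is DSIC and IR. For every $\lambda$ and all but finitely many $\beta$, it gives the principal*
$$
P_\beta(\lambda)=(1-\beta)W_\lambda'(\beta)-(n-1)W_\lambda(\beta).
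$$

Thus the principal can do badly at every slope only if $W_\lambda$ grows slowly, in which case the virtual social welfare is small too.

**Theorem 3.1.** *Let $\alpha>1$, and draw $\beta\in[0,1/\alpha]$ with density proportional to $(1-\beta)^{n-2}$. In every instance and at every type profile,*
$$
\mathbb E_\beta[P_\beta(\lambda)]=\rho_n(\alpha)\,\mathsf V^\alpha(\lambda).
$$
*Hence, for every prior, some $\mathrm{Affine}(\beta)$ earns at least $\rho_n(\alpha)\mathsf V^\alpha$. In particular, $\mathrm{Opt}_D\ge\rho_n(\alpha)\mathsf V^\alpha$.*

The lottery over slopes does not depend on the prior. With finitely many types, the best slope can also be found in polynomial time. Indeed, $P_\beta(\lambda)=(1-n\beta)R^\lambda(a^\lambda)+(n-1)c^\lambda(a^\lambda)$ is right-continuous and non-increasing between the breakpoints of $W_\lambda$. It therefore suffices to try $\beta=0$ and at most $|\Lambda||\mathcal A|$ breakpoints.

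### 3.2 Affine Versus Randomized Contracts

No contract improves on this fraction in the worst case.

**Theorem 3.2.** *For all $n\ge2$, $\alpha>1$ and $\varepsilon>0$, there is an instance with the unanimous technology and finitely many correlated single-dimensional types such that $\mathsf V^\alpha>0$ and*
$$
\mathrm{Opt}_R\le(\rho_n(\alpha)+\varepsilon)\,\mathsf V^\alpha .
$$

With $b=1/\alpha$, two equivalent forms of the optimal fraction are
$$
\rho_n(\alpha)=\frac{(n-1)\,b\,(1-b)^{n-1}}{1-(1-b)^{n-1}}=\Big(\frac1b\int_0^b(1-\beta)^{-n}d\beta\Big)^{-1}.\tag{4}
$$
The second form gives $\rho_n(\alpha)>(1-1/\alpha)^n\ge1-n/\alpha$, so the earlier guarantee is improved for every $\alpha$. It also shows that $\rho_n(n)$ increases from $1/2$ to $1/(e-1)$ as $n$ grows. More generally, $\rho_n(n/t)\to t/(e^t-1)$ for every fixed $t>0$.

## 4 Approximation Results for the Social Welfare

We now turn to the true social welfare. Throughout this section, types are single-dimensional and LL is not imposed. Note that
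$$
\gamma_n=\max_{b\in[0,1]}b^{n+1}(1-b)^{n-1},
$$
with the maximum at $b=\frac{n+1}{2n}$. Taking $b=1/2$ gives $\gamma_n\ge4^{-n}$. Also, $4^n\gamma_n=(1+\frac1n)^{n+1}(1-\frac1n)^{n-1}\le e^{2/n}$.

### 4.1 An Improved Guarantee

Under a non-increasing density on a cube, multiplying costs by $\alpha$ shrinks the welfare by a factor of at most $\alpha^n$. Cacciamani et al. apply this with $\alpha>n$. Theorem 3.1 lets us take $\alpha$ close to $2$.

**Theorem 4.1.** *Let $\Lambda$ be a product of intervals, let the density $g$ be non-increasing, and suppose that*
$$
\int_{2\Lambda\cap\Lambda}\mathsf{Sw}(\lambda)g(\lambda)\,d\lambda\ge\eta\,\mathsf{Sw}.
$$
*Then some $\mathrm{Affine}(\beta)$ earns at least $\eta(n-1)\gamma_n\mathsf{Sw}$. For $\Lambda=[0,d]^n$, one can take $\eta=1$.*

The hypothesis is implied by the small-tail assumption of Cacciamani et al., which has $n(1+\delta)\Lambda$ in place of $2\Lambda$.

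The guarantee loses roughly $2^n$ twice: once in passing from $\mathsf{Sw}$ to $\mathsf V^2$, and once in extracting $\mathsf V^2$. For the uniform prior, the second loss can be avoided.

**Proposition 4.1.** *If types are uniform on $[0,d]^n$, then $\mathrm{Opt}_D\ge2^{-n}\mathsf{Sw}$. For the unanimous technology with types uniform on $[0,1]^n$, we have $\mathrm{Opt}_R=2^{-n}\mathsf{Sw}$, while every $\mathrm{Affine}(\beta)$ with $\beta\le1/n$ earns at most $(n+1)n^{-n}\mathsf{Sw}$.*

The last statement shows that slopes above $1/n$ are needed. No sharper analysis of the original contracts could remove the $n^{\Theta(n)}$ loss.

### 4.2 Many Agents to One Dimension through Product Instances

We now construct a single instance in which both losses occur. Let $h:[0,\infty)\to[0,\infty)$ be bounded, zero on $(1,\infty)$, and not almost everywhere zero. Let $d\ge e$ and $L\in\mathbb N$. The *product instance* $I(h,d,L)$ is defined as follows.

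- Agent $i$ chooses an effort $a_i\in\{0,\frac1L,\frac2L,\dots,L\}$ at cost $\lambda_ia_i$.
- The project succeeds, with reward $1$, if $\prod_ia_i\ge n^{-n}$. Otherwise it fails, with reward $0$.
- The types lie in $[0,d]^n$ and have density proportional to $h(q(\lambda))$, where $q(\lambda):=(\prod_i\lambda_i)^{1/n}$.

By the AM–GM inequality, success costs the team at least $q(\lambda)$. Moreover, under this prior the bound of Lemma 2.1 multiplies every agent's cost by the same factor, and that factor depends only on $q(\lambda)$. So the principal cannot save on rents by moving effort from one agent to another, and only the variable $q$ matters. Define
$$
H(q):=\int_0^qs^{n-1}h(s)\,ds,\qquad\Phi(q):=(1-q)q^{n-1}h(q)-nH(q).
$$

**Lemma 4.1.** *For every such $h$ and every $\varepsilon>0$, there are $d$ and $L$ such that $I(h,d,L)$ has $\mathsf{Sw}>0$ and*
$$
\frac{\mathrm{Opt}_R}{\mathsf{Sw}}\le\frac{\int_0^1\max\{\Phi(q),0\}\,dq}{\int_0^1(1-q)q^{n-1}h(q)\,dq}+\varepsilon .
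$$

It remains to choose $h$. The equation $\Phi=0$ is solved by $H(q)=(1-q)^{-n}$, which corresponds to
$$
h(q)=\frac{n}{q^{n-1}(1-q)^{n+1}}.
$$
This function decreases until $q=\frac{n-1}{2n}$, where its value is $n/\gamma_n$. We follow it up to that point and keep it constant from there to $q=1$. A narrow spike near zero supplies the initial mass of $H$.

**Theorem 4.2.** *For all $n\ge2$ and $\varepsilon>0$, there is an instance with two outcomes, finite action sets, and single-dimensional types with a bounded non-increasing density on some $[0,d]^n$, such that $\mathsf{Sw}>0$ and*
$$
\mathrm{Opt}_R\le\big((n+1)\gamma_n+\varepsilon\big)\mathsf{Sw}.
$$

Combining Theorems 4.1 and 4.2 gives our main result.

**Corollary 4.1.** *Let $\kappa_n$ be the infimum of $\mathrm{Opt}_R/\mathsf{Sw}$ over $n$-agent instances with $\mathsf{Sw}>0$ and single-dimensional types with a non-increasing density on a cube $[0,d]^n$. Then*
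$$
(n-1)\gamma_n\le\kappa_n\le(n+1)\gamma_n,\qquad\text{and hence}\qquad\kappa_n=\big(1+O(1/n)\big)\frac n{4^n}.
$$
*The same bounds hold with $\mathrm{Opt}_D$, or the utility of the best $\mathrm{Affine}(\beta)$, in place of $\mathrm{Opt}_R$.*

The hard instances use correlated types and many actions. For independent types with non-increasing densities, our results place the worst-case fraction between $(n-1)\gamma_n$ and $2^{-n}$. We do not determine it.

### 4.3 Densities with Polynomial Growth

Cacciamani et al. remark that their guarantee extends to densities that increase slowly. Product instances give the sharp rate for one natural family of this kind. For $\theta\ge1$, say that a density on $[0,d]^n$ has *growth $\theta$* if it equals $\prod_i\lambda_i^{\theta-1}$ times a non-increasing function. Let
$$
B_\theta:=\frac{\theta^\theta}{(1+\theta)^{1+\theta}},
$$
so that $B_1=1/4$.

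**Theorem 4.3.** *Define $\kappa_{n,\theta}$ as in Corollary 4.1, but for densities of growth $\theta\ge1$. Then*
$$
\theta(n-1)B_\theta^n\ \le\ \kappa_{n,\theta}\ \le\ \frac{\theta n+1}{\theta n-1}\,\theta(n+1)B_\theta^n .
$$
*Hence $\kappa_{n,\theta}=(1+O(1/n))\,\theta nB_\theta^n$. In every such instance, some $\mathrm{Affine}(\beta)$ earns at least $\theta(n-1)B_\theta^n\,\mathsf{Sw}$.*

## 5 Randomized Contracts with Limited Liability

The contracts above charge fees. Cacciamani et al. [2024, Proposition 7.1] show that deterministic contracts cannot do without them, using a discrete prior. This leaves open whether randomization or a non-increasing density makes fees unnecessary. We show that the two together do not.

**Theorem 5.1.** *For all $n\ge2$, $\alpha\ge1$ and $\varepsilon>0$, there is an instance with two outcomes, two actions per agent, and correlated single-dimensional types with a non-increasing density on some $[0,d]^n$, such that $\mathsf V^\alpha>0$ and*
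$$
\mathrm{Opt}^{LL}_R\le\varepsilon\,\mathsf V^\alpha .
$$

In the instance, an agent who shirks multiplies the success probability by a small $\zeta$, whatever the others do. Secret recommendations therefore do not help to detect him. A high-cost agent can claim a low cost, shirk, and still collect a $\zeta$ fraction of the low-cost agent's pay. We make such agents common enough for this leak to exceed the gain from any substantial effort.

## A Proofs Omitted from Section 3

### Proof of Lemma 3.1

The incentive argument is that of Cacciamani et al., which does not need $\beta<1/n$. Suppose that agent $i$ reports $\lambda_i'$ and plays $a_i'$. Let $\hat a=(a_i',a_{-i}^{(\lambda_i',\lambda_{-i})})$ be the profile played. His utility is
$$
\beta R^\lambda(\hat a)-c^\lambda(\hat a)\le W_\lambda(\beta),
$$
with equality if he is truthful and obedient. A zero-cost profile exists and rewards are non-negative, so $W_\lambda(\beta)\ge0$. Hence the contract is DSIC and IR, and $U_i(\lambda)=W_\lambda(\beta)$.

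The function $W_\lambda$ is a maximum of finitely many affine functions. So $W_\lambda'(\beta)=R^\lambda(a^\lambda)$ outside a finite set of slopes. Since $c^\lambda(a^\lambda)=\beta R^\lambda(a^\lambda)-W_\lambda(\beta)$, Equation (1) gives
$$
P_\beta(\lambda)=(1-\beta)R^\lambda(a^\lambda)+W_\lambda(\beta)-nW_\lambda(\beta),
$$
which is the claimed formula. ∎

### Proof of Theorem 3.1

Let $b=1/\alpha$. By Lemma 3.1, outside a finite set of slopes,
$$
\frac{d}{d\beta}\Big[(1-\beta)^{n-1}W_\lambda(\beta)\Big]=(1-\beta)^{n-2}P_\beta(\lambda).
$$
The function $W_\lambda$ is Lipschitz, with $W_\lambda(0)=0$ and $W_\lambda(b)=b\,\mathsf V^\alpha(\lambda)$. Therefore
$$
\int_0^b(1-\beta)^{n-2}P_\beta(\lambda)\,d\beta=b(1-b)^{n-1}\mathsf V^\alpha(\lambda).
$$
Divide by $\int_0^b(1-\beta)^{n-2}d\beta=\frac{1-(1-b)^{n-1}}{n-1}$ and use (4) to obtain the identity.

By Fubini's theorem, $\mathbb E_\beta\mathbb E_\lambda[P_\beta(\lambda)]=\rho_n(\alpha)\mathsf V^\alpha$. Some slope does at least as well as this average. ∎

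### Proof of Theorem 3.2

Take a large integer $m$ and let $K=\lfloor m/\alpha\rfloor<m$. Use the unanimous technology with $\Lambda_i=\{0,\frac1m,\dots,\frac Km\}$. We index type profiles by the integer vectors $z=m\lambda$, and write $|z|=\sum_iz_i$.

On $S=\{z:|z|\le K\}$, define positive weights recursively by $w(0)=1$ and
$$
(m-|z|)\,w(z)=\sum_i\sum_{0\le j<z_i}w(j,z_{-i})\qquad(z\ne0).\tag{5}
$$
Let $M_s=\sum_{|z|\le s}w(z)$. The prior gives probability $w(z)/M_K$ to each $z\in S$.

**Upper bound on $\mathrm{Opt}_R$.** Fix a DSIC and IR randomized contract. Here $x_i(z)$ is the probability that agent $i$ works, and $y(z)$ is the probability that all agents work. So $x_i(z)\ge y(z)$. Applying (3) to consecutive types, and then IR, gives for $z\in S$
$$
U_i(z)\ge\frac1m\sum_{j>z_i:\ (j,z_{-i})\in S}y(j,z_{-i}).
$$
By (1), $P(z)\le(1-|z|/m)\,y(z)-\sum_iU_i(z)$. Summing with weights $w$ and collecting the coefficient of each $y(z)$,
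$$
\sum_{z\in S}w(z)P(z)\le\frac1m\sum_{z\in S}y(z)\Big[(m-|z|)w(z)-\sum_i\sum_{0\le j<z_i}w(j,z_{-i})\Big]=y(0)\le1 .
$$
Thus $M_K\,\mathrm{Opt}_R\le1$.

**Virtual social welfare.** Sum (5) over $|z|=s$, where $1\le s\le K$. For each $i$, every $z'$ with $|z'|<s$ appears exactly once on the right, because there is exactly one way to raise its $i$-th coordinate to reach total $s$. Hence $(m-s)(M_s-M_{s-1})=nM_{s-1}$. With $M_0=1$, induction gives
$$
M_s=\prod_{l=0}^{n-1}\frac{m+l}{m-s+l}.
$$
So $M_{\lfloor m\beta\rfloor}\to(1-\beta)^{-n}$ uniformly on $[0,1/\alpha]$ as $m\to\infty$. By (4),
$$
M_K\mathsf V^\alpha=\sum_{z\in S}w(z)\Big(1-\frac{\alpha|z|}m\Big)=\alpha\int_0^{1/\alpha}M_{\lfloor m\beta\rfloor}\,d\beta\ \longrightarrow\ \frac1{\rho_n(\alpha)}.
$$
The result follows by taking $m$ large. ∎

## B Proofs Omitted from Section 4

### Proof of Theorem 4.1

We use the change of variables of Cacciamani et al. With single-dimensional types, the formula for $\mathsf{Sw}(\lambda)$ makes sense on all of $[0,\infty)^n$, and $\mathsf V^\alpha(\lambda)=\mathsf{Sw}(\alpha\lambda)$. Since $\mathsf{Sw}(\lambda)\ge0$ and $g$ is non-increasing, for $\alpha\ge1$ we have
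$$
\mathsf V^\alpha=\alpha^{-n}\int_{\alpha\Lambda}\mathsf{Sw}(\lambda)g(\lambda/\alpha)\,d\lambda\ \ge\ \alpha^{-n}\int_{\alpha\Lambda\cap\Lambda}\mathsf{Sw}(\lambda)g(\lambda)\,d\lambda.\tag{6}
$$
Take $b=\frac{n+1}{2n}$ and $\alpha=1/b\in(1,2)$. Since $\Lambda$ is convex, $2\Lambda\cap\Lambda\subseteq\alpha\Lambda\cap\Lambda$. So $\mathsf V^\alpha\ge\eta b^n\mathsf{Sw}$. By Theorem 3.1 and (4), some affine contract earns at least
$$
(n-1)b(1-b)^{n-1}\cdot\eta b^n\,\mathsf{Sw}=\eta(n-1)\gamma_n\mathsf{Sw}.
$$
If $\Lambda=[0,d]^n$, then $2\Lambda\cap\Lambda=\Lambda$, so $\eta=1$ is allowed. ∎

### Proof of Proposition 4.1

For the uniform prior, the bound of Lemma 2.1 is $\mathbb E[y(\lambda)-2\sum_i\lambda_ix_i(\lambda)]$.

**Lower bound on $\mathrm{Opt}_D$.** Run $\mathrm{Affine}(1/2)$ and charge agent $i$ the extra fee $W_{(d,\lambda_{-i})}(1/2)$. The fee does not depend on his report or action, so the contract remains DSIC. His utility becomes $W_\lambda(1/2)-W_{(d,\lambda_{-i})}(1/2)$. This is non-negative, and it vanishes at $\lambda_i=d$. Lemma 2.1 thus holds with equality. By (6), the principal earns
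$$
\mathbb E\big[R^\lambda(a^\lambda)-2c^\lambda(a^\lambda)\big]=\mathsf V^2\ge2^{-n}\mathsf{Sw}.
$$

**The unanimous technology.** Write $u^+=\max\{u,0\}$. For $\alpha\ge1$,
$$
\int_{[0,1]^n}\Big(1-\alpha\sum_i\lambda_i\Big)^+d\lambda=\frac{\alpha^{-n}}{(n+1)!}.\tag{7}
$$
Hence $\mathsf{Sw}=1/(n+1)!$. Since $x_i\ge y$, Lemma 2.1 and (7) with $\alpha=2$ give $\mathrm{Opt}_R\le2^{-n}\mathsf{Sw}$.

Finally, $\mathrm{Affine}(\beta)$ earns nothing when $\sum_i\lambda_i>\beta$, and at most $1$ otherwise. For $\beta\le1/n$, its expected utility is therefore at most $n^{-n}/n!=(n+1)n^{-n}\mathsf{Sw}$. ∎

### Proof of Lemma 4.1

Let $Z=\int_{[0,d]^n}h(q(\lambda))\,d\lambda$. We ignore the null set on which some $\lambda_i=0$.

**The distribution of $q$.** If $\lambda$ is uniform on $[0,d]^n$, then $n\ln(d/q(\lambda))=\sum_i\ln(d/\lambda_i)$ is a sum of $n$ independent standard exponential variables. Using the Gamma density, every measurable $\varphi\ge0$ satisfies
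$$
\int_{[0,d]^n}\varphi(q(\lambda))\,d\lambda=\frac{n^n}{(n-1)!}\int_0^d\varphi(q)\,q^{n-1}\ln^{n-1}(d/q)\,dq.\tag{8}
$$
In particular, $0<Z<\infty$. For $q\in(0,1]$, put
$$
v_d(q)=\Big(1+\frac{\ln(1/q)}{\ln d}\Big)^{n-1},\qquad C=\frac{n^n\ln^{n-1}d}{(n-1)!\,Z}.
$$

**Upper bound on $\mathrm{Opt}_R$.** Fix a DSIC and IR randomized contract, and write $q=q(\lambda)$. Every successful profile $a$ satisfies
$$
\sum_i\lambda_ia_i\ge n\Big(\prod_i\lambda_ia_i\Big)^{1/n}\ge q.
$$
Taking expectations over the recommendation gives $\sum_i\lambda_ix_i(\lambda)\ge q\,y(\lambda)$.

The substitution $t=\lambda_i(s/q)^n$ gives, for every $i$,
$$
\int_0^{\lambda_i}h\big(q(t,\lambda_{-i})\big)\,dt=\lambda_i\,\frac{nH(q)}{q^n}.
$$
Therefore $Z$ times the integrand of Lemma 2.1 equals
$$
y(\lambda)h(q)-\Big(h(q)+\frac{nH(q)}{q^n}\Big)\sum_i\lambda_ix_i(\lambda)\ \le\ y(\lambda)\,q^{1-n}\Phi(q)\ \le\ q^{1-n}\Phi(q)^+ .
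$$
For $q>1$ we have $h(q)=0$, and so $\Phi(q)\le0$. By (8), for every $L$,
$$
\mathrm{Opt}_R\le C\int_0^1\Phi(q)^+\,v_d(q)\,dq.\tag{9}
$$

**Social welfare.** Success costs at least $q$, so $\mathsf{Sw}(\lambda)\le(1-q)^+$. The real efforts $a_i=q/(n\lambda_i)$ have product $n^{-n}$ and total cost $q$. For fixed $\lambda$ and large $L$, rounding them up to multiples of $1/L$ gives a feasible successful profile of cost at most $q+nd/L$.

Hence $\mathsf{Sw}(\lambda)\to(1-q)^+$ as $L\to\infty$. By bounded convergence and (8),
$$
\lim_{L\to\infty}\mathsf{Sw}=C\int_0^1(1-q)q^{n-1}h(q)\,v_d(q)\,dq>0.\tag{10}
$$

**Choice of $d$ and $L$.** As $d\to\infty$, we have $v_d\to1$ pointwise. For $d\ge e$, it is dominated by $(1+\ln(1/q))^{n-1}$, which is integrable on $(0,1]$. The functions $h$ and $\Phi$ are bounded on $[0,1]$. So the ratio of the right-hand sides of (9) and (10) converges to the ratio in the statement. Choose $d$ large, and then $L$ large. ∎

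### Proofs of Theorems 4.2 and 4.3

Both upper bounds come from the following lemma.

**Lemma B.1.** *Let $k\ge n$ be real, let $q_*=\frac{k-1}{k+n}$, and let $\varepsilon>0$. There is a product instance with $h(q)=q^{k-n}\psi(q)$, where $\psi$ is bounded and non-increasing, such that $\mathsf{Sw}>0$ and*
$$
\frac{\mathrm{Opt}_R}{\mathsf{Sw}}\le\frac{k(k+1)}n\,q_*^{k-1}(1-q_*)^{n+1}+\varepsilon .
$$

*Proof.* Let $\psi_*=nq_*^{1-k}(1-q_*)^{-n-1}$. For $\sigma\in(0,q_*)$, define
$$
\psi(q)=\begin{cases}k\,\sigma^{-k}(1-\sigma)^{-n}&0\le q\le\sigma,\\ n\,q^{1-k}(1-q)^{-n-1}&\sigma<q\le q_*,\\ \psi_*&q_*<q\le1,\\ 0&q>1.\end{cases}
$$

**Monotonicity.** The function $q^{k-1}(1-q)^{n+1}$ increases on $[0,q_*]$, so the second piece decreases to $\psi_*$. The jump at $\sigma$ is downward if $k(1-\sigma)\ge n\sigma$. This holds because $\sigma<k/(k+n)$.

**The numerator in Lemma 4.1.** Here $H(q)=\int_0^qs^{k-1}\psi(s)\,ds$. We treat the three pieces of $[0,1]$ in turn.

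- On $[0,\sigma]$, we have $\Phi(q)^+\le q^{k-1}\psi(q)$. So $\int_0^\sigma\Phi^+\le H(\sigma)=(1-\sigma)^{-n}$.
- On $(\sigma,q_*]$, we have $q^{k-1}\psi(q)=n(1-q)^{-n-1}$. So $H(q)=(1-q)^{-n}$ and $\Phi(q)=0$.
- On $[q_*,1]$, the function $\Phi$ is continuous and $\Phi(q_*)=0$. Its derivative is $\psi_*q^{k-2}\big(k-1-(k+n)q\big)\le0$. So $\Phi\le0$ there.

Thus $\int_0^1\Phi^+\le(1-\sigma)^{-n}$.

**The denominator in Lemma 4.1.** Since $\psi\ge\psi_*$ on $[0,1]$,
$$
\int_0^1(1-q)q^{k-1}\psi(q)\,dq\ge\frac{\psi_*}{k(k+1)}.
$$
The ratio in Lemma 4.1 is therefore at most $(1-\sigma)^{-n}k(k+1)/\psi_*$. Take $\sigma$ small and apply Lemma 4.1 with $\varepsilon/2$. ∎

*Proof of Theorem 4.2.* Apply Lemma B.1 with $k=n$. The density is proportional to $\psi(q(\lambda))$. It is bounded, and it is non-increasing because $q$ is non-decreasing in every coordinate. Apart from $\varepsilon$, the bound equals
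$$
(n+1)\Big(\frac{n-1}{2n}\Big)^{n-1}\Big(\frac{n+1}{2n}\Big)^{n+1}=(n+1)\gamma_n.\qquad∎
$$

*Proof of Theorem 4.3.* Let $k=\theta n$ and $b=\theta/(1+\theta)$. Then
$$
\max_{q\in[0,1]}q^k(1-q)^n=b^k(1-b)^n=B_\theta^n.
$$

**Lower bound.** A density of growth $\theta$ satisfies $g(b\lambda)\ge b^{k-n}g(\lambda)$ on $[0,d]^n$. The equality in (6) holds for any density, and so it gives $\mathsf V^{1/b}\ge b^k\mathsf{Sw}$. By Theorem 3.1 and (4), some affine contract earns at least
$$
(n-1)b^{k+1}(1-b)^{n-1}\mathsf{Sw}=\theta(n-1)B_\theta^n\,\mathsf{Sw}.
$$

**Upper bound.** The density in Lemma B.1 is proportional to $\prod_i\lambda_i^{\theta-1}\cdot\psi(q(\lambda))$, so it has growth $\theta$. Moreover,
$$
\frac{k(k+1)}n\,q_*^{k-1}(1-q_*)^{n+1}\le\theta(k+1)\,\frac{1-q_*}{q_*}\,B_\theta^n=\frac{k+1}{k-1}\,\theta(n+1)B_\theta^n.
$$
Letting $\varepsilon\to0$ completes the proof. ∎

## C Proofs Omitted from Section 5

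### Proof of Theorem 5.1

Let $\zeta\in(0,1)$ and $d=\zeta^{-3/2}$. Agent $i$ either works, at cost $\lambda_i\in[0,d]$, or shirks, at cost $0$. If $j$ agents shirk, the project succeeds with probability $\zeta^j$. Success has reward $1$ and failure has reward $0$.

Let $Q=[0,1]^n$, and let
$$
S_i=\{\lambda:\lambda_i\in(1,d],\ \lambda_{-i}\in[0,1]^{n-1}\}.
$$
The prior is uniform on $S=Q\cup S_1\cup\dots\cup S_n$. This set is closed under lowering coordinates, so the density is non-increasing. Let $Z$ be the volume of $S$.

**Lower bound on $\mathsf V^\alpha$.** Consider the profile in which everybody works. By (7),
$$
Z\,\mathsf V^\alpha\ge\frac{\alpha^{-n}}{(n+1)!}.\tag{11}
$$

**The rent of agent 1.** Fix a randomized contract that is DSIC, IR and LL. If agent 1 shirks instead of following a recommended profile, the probability of success is multiplied by $\zeta$ or by $1$, and the probability of failure does not fall. All payments are non-negative, so he keeps at least a $\zeta$ fraction of his expected payment.

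Apply (2) to type $t\in[0,d]$ reporting $s\in[0,1]$ and always shirking. Then apply IR to type $s$. This gives
$$
U_1(t,\lambda_{-1})\ge\zeta\,T_1(s,\lambda_{-1})\ge\zeta\,s\,x_1(s,\lambda_{-1}).
$$
Average over $s\in[0,1]$, and integrate over $(t,\lambda_{-1})\in[0,d]\times[0,1]^{n-1}\subseteq S$. Since $U_1\ge0$ on the rest of $S$,
$$
\int_SU_1(\lambda)\,d\lambda\ge d\zeta\int_Q\lambda_1x_1(\lambda)\,d\lambda.\tag{12}
$$

**Welfare outside $Q$.** Let $\lambda\in S_i$. A profile in which agent $i$ works has negative welfare. The profile in which everybody shirks has welfare $\zeta^n\le\zeta^2$. A profile in which $i$ shirks and some $j\neq i$ works has welfare at most $\zeta-\lambda_j$. Hence
$$
\mathsf{Sw}(\lambda)\le\zeta^2+\sum_{j\ne i}(\zeta-\lambda_j)^+,
$$
and so
$$
\sum_i\int_{S_i}\mathsf{Sw}(\lambda)\,d\lambda\le nd\Big(\zeta^2+(n-1)\frac{\zeta^2}2\Big)\le n^2d\zeta^2.\tag{13}
$$

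**Upper bound on $\mathrm{Opt}_R^{LL}$.** On $Q$, the welfare generated by the contract is at most its success probability, which is at most $\zeta+x_1(\lambda)$. Combine this with (1), (12), (13) and IR for the other agents. Since $0\le x_1\le 1$,
$$
Z\,\mathbb E[P(\lambda)]\le\zeta+\int_Qx_1(\lambda)(1-d\zeta\lambda_1)\,d\lambda+n^2d\zeta^2\le\zeta+\frac1{2d\zeta}+n^2d\zeta^2\le(n^2+2)\sqrt\zeta .
$$
Together with (11), this gives
$$
\frac{\mathrm{Opt}_R^{LL}}{\mathsf V^\alpha}\le\alpha^n(n+1)!\,(n^2+2)\sqrt\zeta,
$$
which is at most $\varepsilon$ for small enough $\zeta$. ∎
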